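# Multicommodity Buy-at-Bulk and Shared VPN Design in Minor-Free and Doubling Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study uniform buy-at-bulk network design with many customers in an undirected network. A customer is a source–sink pair, a multicast group, or a whole virtual private network in the asymmetric hose model. An edge costs its length times a concave function, the *tariff*, of the total capacity that the customers need on it. We prove the following.

- In networks that exclude a fixed minor or have bounded doubling dimension, a randomized algorithm achieves a constant expected approximation ratio for every tariff, without reading the tariff. We know of no earlier constant-factor approximation for general tariffs, even for pairs in a planar graph.
- In the same networks, if all customers are pairs or multicast groups, then with high probability the routing found is within a constant factor of optimal for all tariffs at once.
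- In every network, the best possible simultaneous ratio for pairs and groups equals, up to a universal constant factor, a parameter measuring the quality of the network's light spanners.

The problem is APX-hard on planar graphs of treewidth two, so the constant cannot be replaced by $1+\epsilon$ for all minor-free networks unless P = NP.

## Keywords

Buy-at-bulk, virtual private networks, random sampling, light spanners

## 1. INTRODUCTION

Gupta, Kumar and Roughgarden [23] used random sampling to approximate connected facility location, virtual private network design and single-sink buy-at-bulk. In each case all traffic can be gathered around one root. They asked whether sampling can handle harder design problems. We consider a problem with many roots, uncertain traffic and arbitrary economies of scale. We begin with the definitions and discuss earlier work afterwards.

**Shared Network Design** (SND). The network is a connected undirected graph $G=(V,E)$ with $n$ vertices and lengths $c_e>0$. Each of several *customers* specifies non-negative integer thresholds $b_{out}(v)$ and $b_{in}(v)$ at the vertices, in binary. Its *senders* and *receivers* are the vertices with positive $b_{out}$ and positive $b_{in}$. A non-negative traffic matrix is *valid* for the customer if its row sums are at most $b_{out}$ and its column sums are at most $b_{in}$.

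A *routing* fixes, for each customer, a path $P_{sr}$ from each sender $s$ to each receiver $r$. Customer $j$ then needs capacity $u^j_e$ on edge $e$, the largest traffic that a valid matrix puts on $e$. A *tariff* is a concave non-decreasing function $f$ with $f(0)=0$. The cost of the routing is

$$\mathrm{cost}_f=\sum_{e}c_e\, f(u_e),\qquad u_e=\sum_j u^j_e,$$

and $\mathrm{OPT}_f$ is the least cost of a routing. The problem is *uniform*: all edges have the same tariff.

**Groups and pairs.** A *group* of weight $w$ is a customer with one sender, all of whose nonzero thresholds equal $w$. It needs capacity $w$ on a connected subgraph containing its terminals, so it models multicast. A *pair* is a group with one receiver.

SND with pairs is uniform multicommodity buy-at-bulk. If the pairs share an endpoint it is single-sink buy-at-bulk, and the tariff $\min\{x,M\}$ then gives rooted connected facility location. One general customer with $f(x)=x$ gives virtual private network (VPN) design.

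**The spanner constant.** Let $\ell$ be shortest-path distance in $G$, and $\ell_H$ distance in a subgraph $H$. Let $\mathrm{mst}(X)$ be the length of a minimum spanning tree of the metric $(X,\ell)$. A *$\kappa$-spanner procedure* takes a set $X\subseteq V$ and weights $\mu\ge0$ on the pairs of $X$. It returns a subgraph $H$ of $G$ that connects $X$ and satisfies

$$c(H)\le\kappa\cdot \mathrm{mst}(X),\qquad \sum_{u,v}\mu(u,v)\,\ell_H(u,v)\le\kappa\sum_{u,v}\mu(u,v)\,\ell(u,v).\tag{1.1}$$

The *spanner constant* $\kappa(G)$ is the least $\kappa\ge1$ for which such a procedure exists, regardless of running time.

### *Our Results*

1. Given a $\kappa$-spanner procedure, we compute a random routing whose expected cost is $O(\kappa)\cdot\mathrm{OPT}_f$ for every tariff $f$. If all customers are groups, one routing meets this bound for all tariffs, with high probability (Theorem 4.3).

2. It follows that SND has a constant-factor approximation on networks that exclude a fixed minor and on networks of bounded doubling dimension (Theorem 5.1). The constant depends only on the minor or the dimension.

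3. For groups, the best simultaneous ratio in a network $G$ is $\Theta(\kappa(G))$ (Theorem 5.2). Thus, if the flat tariff and the linear tariff can always be reconciled for pairs in $G$, then all tariffs can be reconciled for groups in $G$.

4. SND is APX-hard for unit-weight pairs in planar graphs of treewidth two (Theorem 5.3).

The main new step is to sample twice. A first sample of the demands gives a good rent-or-buy network, as in earlier work. A route may pass through many components of this network, which makes solutions for different prices hard to combine. We therefore take a second sample and keep the *routes* of its members. A short exchange argument (Lemma 3.3) shows that demands can then use just one component each, at a constant-factor increase in expected total cost. Solutions of this form can be stacked using only spanners. We have not optimized the constants.

### *Related Work*

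Awerbuch and Azar [4] reduced uniform buy-at-bulk to tree embeddings, which gives an $O(\log n)$-approximation by [13]. Tree embeddings need logarithmic distortion even on series-parallel graphs [24]. For planar and minor-free networks, Srinivasagopalan et al. [29] and Filtser [14] obtain logarithmic ratios with routings that ignore both the tariff and the demands. Some restriction on the network is needed for a constant ratio: Andrews [3] proved $\Omega(\log^{1/4-\epsilon}n)$-hardness in general graphs unless $\mathrm{NP}\subseteq\mathrm{ZPTIME}(n^{\mathrm{polylog}\,n})$. For edge-dependent tariffs, which we do not treat, see [10, 15].

Constant ratios are known in all graphs for a single sink [20, 23], for a single VPN with a concave tariff [19], and for pairs with a rent-or-buy tariff [22, 27]. Goel and Post [17] found one tree that is near-optimal for all tariffs in the single-sink case. Mansour and Peleg [28] used light spanners for a single cable type. Spanners also appear in work on multicast with coverage costs [5] and on online buy-at-bulk [26].

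Several of our steps are borrowed. The reduction to rent-or-buy tariffs is due to Goel and Estrin [16], and the geometric choice of levels follows [17]. The random hub of Section 2 comes from [19, 23]. Our first round of sampling is boosted sampling [25] with the cost shares of Gupta and Kumar [21]. Merging nearby large components resembles their use of widths. The walks along an Euler tour in Section 4 adapt core detouring [11]. Routing through one component recalls the junction trees of [10], which are extracted greedily at a logarithmic loss.

### *Organization*

Section 2 simplifies the tariffs and the customers. Section 3 builds a backbone for one rent-or-buy tariff, and Section 4 combines the backbones. Section 5 treats particular networks and proves the two lower bounds.

## 2. FROM PRIVATE NETWORKS TO POOLS

### 2.1 Notation and Preliminaries

We allow walks in place of paths, since deleting cycles never increases a capacity. The *components* of an edge set $U$ are those of $(V,U)$, including isolated vertices. We often use the fact that $\mathrm{mst}(X)$ is at most twice the length of any connected subgraph containing $X$.

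For a customer, let $S=\sum_v b_{out}(v)$ and $R=\sum_v b_{in}(v)$. Exchanging senders and receivers does not change the capacities, so we assume $1\le S\le R$. Let $\mathcal M=\{1,2,4,\dots,M_{\max}\}$, where $M_{\max}$ is the least power of two that is at least the sum of $S$ over all customers. In every routing, $u_e\in\{0\}\cup[1,M_{\max}]$. We write $\mathrm{cost}_M$ and $\mathrm{OPT}_M$ for the rent-or-buy tariff $\min\{x,M\}$.

LEMMA 2.1. *If a random routing has $\mathbf E[\mathrm{cost}_M]\le\alpha\,\mathrm{OPT}_M$ for all $M\in\mathcal M$, then $\mathbf E[\mathrm{cost}_f]\le2\alpha\,\mathrm{OPT}_f$ for every tariff $f$. In particular, this holds for a fixed routing.*

PROOF. Let $g$ interpolate $f$ linearly between the points of $\{0\}\cup\mathcal M$. It is concave and non-decreasing, so on $[0,M_{\max}]$ it equals $\sum_M\lambda_M\min\{x,M\}$ with all $\lambda_M\ge0$. Concavity gives $g\le f\le2g$ on $\{0\}\cup[1,M_{\max}]$. Hence $\mathbf E[\mathrm{cost}_f]\le2\alpha\sum_M\lambda_M\mathrm{OPT}_M\le2\alpha\,\mathrm{OPT}_f$. □

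### 2.2 Pools

A *pool* consists of a hub $h$, a set $D\subseteq V\setminus\{h\}$ of members, a weight $w$, and a number $p_r\in[1/n,1]$ for each $r\in D$. It is routed by choosing a path $P_r$ from each member to the hub. Its *load* on $e$ is

$$w\cdot\min\Big\{1,\sum_{r:\,e\in P_r}p_r\Big\}.$$

Loads of different pools add, and costs are defined from the total load. A group is a pool with all $p_r=1$.

We replace each customer by pools as follows.

P1. Choose a sender $h$ as the hub, with probability $b_{out}(h)/S$.

P2. For each sender $s$, create a pair $(s,h)$ of weight $b_{out}(s)$.

P3. For each receiver $r$ with $b_{in}(r)<S/n$, create a pair $(r,h)$ of weight $b_{in}(r)$.

P4. Put the other receivers in one pool with hub $h$, weight $S$ and $p_r=\min\{1,b_{in}(r)/S\}$.

Members located at their hub are dropped, as are empty pools. These steps leave a group unchanged.

LEMMA 2.2. *(a) A routing of the pools gives a routing of the customers in which each $u_e$ is at most the total load on $e$.*

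*(b) For each $M$, the expected optimum of the pool instance under the tariff $\min\{x,M\}$ is at most $4\,\mathrm{OPT}_M$.*

PROOF. (a) Route from $s$ to $h$ and then to $r$. The traffic on the path of a sender or receiver is at most its threshold. Also, the receivers of Step (P4) together get at most $S$. So their traffic on $e$ is at most $\min\{S,\sum_{r:e\in P_r}b_{in}(r)\}$, which is the load of their pool.

(b) Fix an optimal routing for $M$ and a customer $j$. Choose a receiver $\rho$ with probability $b_{in}(\rho)/R$, independently of $h$. Join each receiver $r$ to $h$ by $P_{hr}$, and each sender $s$ to $h$ by $P_{s\rho}\cup P_{h\rho}$.

Fix $e$. Let $N(s)=\{r:e\in P_{sr}\}$ and $B(s)=\sum_{r\in N(s)}b_{in}(r)$. The matrix with entries $b_{out}(s)b_{in}(r)/\max\{S,B(s)\}$ for $r\in N(s)$, and zero elsewhere, is valid. Therefore

$$u^j_e\ge\sum_s b_{out}(s)\min\{1,B(s)/S\}=\mathbf E[\min\{S,B(h)\}].$$

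The pairs of Step (P3) have total weight at most $S$, so their load is at most $\min\{S,B(h)\}$. The same bound holds for the pool of Step (P4).

The pairs of Step (P2) have expected load at most $2\sum_s b_{out}(s)B(s)/R$. This is at most $2u^j_e$, because the matrix $b_{out}(s)b_{in}(r)/R$ is valid. The expected total load on $e$ is thus at most $4u_e$, and Jensen's inequality finishes the proof. □

From now on the pools are fixed, and $j$ indexes pools. For a vector $x$ on the edges write $c(x)=\sum_e c_ex_e$. Let $\Lambda(M)$ be the minimum of

$$M\,c(x)+\sum_j w_j\Big(c(y^j)+\sum_{r\in D_j}p_r\,c(z^{jr})\Big)\tag{2.1}$$

over non-negative vectors such that $x+y^j+z^{jr}$ supports a unit flow from $r$ to $h_j$, for all $j$ and $r\in D_j$. This is a linear program of polynomial size.

The value $\Lambda(M)$ is at most the optimum of the pool instance. Indeed, given a routing, put $x_e=1$ on edges of load at least $M$. On every other edge, put $y^j_e=1$ if pool $j$ has load $w_j$ there, and otherwise put $z^{jr}_e=1$ for the members that use the edge. Finally, $\Lambda(M)$ is non-decreasing in $M$, and $\beta(M)=\Lambda(M)/M$ is non-increasing.

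## 3. A BACKBONE FOR ONE TARIFF

Fix $M\in\mathcal M$ and write $\beta=\beta(M)$. The *random set* $X_j$ of pool $j$ contains the hub, and contains each member $r$ independently with probability $q_r=\min\{1,2p_r\}$.

For $X\subseteq V$ and $U\subseteq E$ we use two measures of how well $U$ serves $X$.

- $\mathrm{aug}(X,U)$ is the least length of an edge set whose union with $U$ connects $X$.
- $\mathrm{acc}(X,U)$, the *access cost*, is the least length of an edge set that by itself joins every vertex of $X$ to one and the same component of $U$.

We need two published results. Let $\mathrm{sf}(Q)$ be the length of an optimal Steiner forest for a set $Q$ of vertex pairs. First, if $x$ supports a unit flow for each pair of $Q$, then $\mathrm{sf}(Q)\le2c(x)$ [1].

Second, Gupta and Kumar [21, Section 5] give a constant $\gamma$, a polynomial-time $\gamma$-approximation $\mathcal A$ for Steiner forest, and non-negative *cost shares* for the pairs of any instance $Q$. The shares sum to at most $\mathrm{sf}(Q)$. For every partition $Q=Q_1\cup Q_2$, the forest $\mathcal A(Q_1)$ can be extended to connect the pairs of $Q_2$ at a cost of at most $\gamma$ times their shares.

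We identify a list $\mathcal S$ of vertex sets with the set of all pairs that lie inside one of its entries. Let $\mathcal S-X$ be the list with the entry $X$ removed. For each entry $X$, take $Q_2$ to be the pairs that occur only in that entry. These sets are disjoint, so

$$\sum_{X\in\mathcal S}\mathrm{aug}(X,\mathcal A(\mathcal S-X))\le\gamma\,\mathrm{sf}(\mathcal S).\tag{3.1}$$

### 3.1 The Algorithm SAMPLETWICE

Call pool $j$ *large* if $w_j>nM$, and *small* otherwise. Let $m$ be $n$ times the number of pools. A *draw* selects small pool $j$ with probability $w_j/(mM)$ and returns a fresh copy of $X_j$. With the remaining probability it returns nothing. A *sample* is the list of the results of $m$ independent draws, together with the full set $D_j\cup\{h_j\}$ of each large pool.

B1. Take a sample $\mathcal S$ and let $F=\mathcal A(\mathcal S)$.

B2. For any set $X$, let $T(X)$ be the connected subgraph containing $X$ that the MST heuristic finds when the edges of $F$ are free. Thus $c(T(X)\setminus F)\le2\,\mathrm{aug}(X,F)$.

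B3. Take an independent sample $\mathcal S'$ and return $U=\bigcup_{X\in\mathcal S'}T(X)$.

THEOREM 3.1. *If the sets $X_j$ are independent of $U$, then*

$$\mathbf E\Big[M\,c(U)+\sum_jw_j\,\mathrm{acc}(X_j,U)\Big]\le80\gamma\,\Lambda(M).$$

The proof uses one lemma for each round. We write $\mathcal S^+$ for a sample $\mathcal S$ extended by one more draw.

LEMMA 3.2. $\mathbf E[\mathrm{sf}(\mathcal S^+)]\le8\beta$.

PROOF. Take an optimal solution of (2.1). Start with $x$, and for each entry $X$ that came from pool $j$, add $y^j+\sum_{r\in X\cap D_j}z^{jr}$. The result supports a unit flow between any two vertices of any entry.

For a large pool, $w_j/M\ge w_jp_r/M>1$, and each of its vectors is added once. For a small pool, the expected number of entries is $(m+1)w_j/(mM)\le2w_j/M$, and $q_r\le2p_r$. The resulting vector therefore has expected cost at most $4\beta$. Now apply [1]. □

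LEMMA 3.3 (**One-Component Lemma**). *Let $T_1,\dots,T_k$ be connected subgraphs with union $W$, and let $W_{-i}$ be the union of those with index different from $i$. There are components $K_i$ of $W_{-i}$ such that $K_i$ meets $T_i$ and*

$$\sum_i c(T_i\setminus K_i)\le c(W).$$

*In particular, $\sum_i\mathrm{acc}(V(T_i),W_{-i})\le c(W)$.*

PROOF. Choose a root in each component of $W$. If $T_i$ lies in the component with root $o$, let $K_i$ be the component of $W_{-i}$ containing $o$. Follow a path of $W$ from $o$ until it first reaches a vertex of $T_i$. This part of the path has no edge of $T_i$, so $K_i$ meets $T_i$.

Suppose an edge $e$ lies in both $T_i$ and $T_{i'}$, where $i\ne i'$. Follow a path of $W$ from their common root until it first reaches $T_i\cup T_{i'}$, say at a vertex of $T_{i'}$. This part of the path and all of $T_{i'}$ lie in $W_{-i}$. Hence $e\in K_i$. So each edge belongs to at most one of the sets $T_i\setminus K_i$, which proves the inequality.

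Finally, the edges of $T_i\setminus K_i$ join every vertex of $T_i$ to $K_i$. □

PROOF OF THEOREM 3.1. Let $g(\mathcal S,X)\ge0$ be a function that ignores the order of $\mathcal S$. The $m+1$ draws of $\mathcal S^+$ are exchangeable, so

$$\sum_{j\text{ small}}\frac{w_j}{M}\,\mathbf E[g(\mathcal S,X_j)]\le\mathbf E\Big[\sum_{X\in\mathcal S^+}g(\mathcal S^+-X,X)\Big].\tag{3.2}$$

Indeed, the left side is $m$ times the expected contribution of the last draw to the right side.

By (3.1), (3.2) and Lemma 3.2,

$$\mathbf E[c(F)]\le8\gamma\beta,\qquad\sum_{j\text{ small}}\frac{w_j}{M}\,\mathbf E[\mathrm{aug}(X_j,F)]\le8\gamma\beta.$$

Let $U^+\supseteq U$ be the union in Step (B3) after extending $\mathcal S'$ by one draw. The full sets of large pools are already connected by $F$. Hence

$$\mathbf E[c(U^+)]\le\mathbf E[c(F)]+\sum_{j\text{ small}}\frac{2w_j}{M}\cdot2\,\mathbf E[\mathrm{aug}(X_j,F)]\le40\gamma\beta.$$

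Now condition on $F$, and apply (3.2) to the second sample with $g(\mathcal S',X)=\mathrm{acc}(X,\bigcup_{X'\in\mathcal S'}T(X'))$. By Lemma 3.3, the sum on the right is at most $c(U^+)$. Thus

$$\sum_{j\text{ small}}w_j\,\mathbf E[\mathrm{acc}(X_j,U)]\le40\gamma\,\Lambda(M).$$

A large pool lies in one component of $U$ and has access cost zero. Adding $M\,\mathbf E[c(U)]\le40\gamma\,\Lambda(M)$ proves the theorem. □

## 4. ALL TARIFFS AT ONCE

We first build a network of virtual links on top of several backbones. Spanners are used only in the last step, to turn links into paths.

### 4.1 Levels, Clusters and Links

Let $M_1=1$, and let $M_{i+1}$ be the least $M\in\mathcal M$ larger than $M_i$ with $\beta(M)\le\beta(M_i)/2$. Stop at $M_L$ when no such value exists. Let $U_i$ be the output of SAMPLETWICE for $M_i$, and put

$$W_i=U_i\cup\dots\cup U_L,\qquad W_{L+1}=\emptyset.$$

For $1\le i\le L$, call two components $K,K'$ of $W_i$ *close* if

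$$\ell(K,K')\le\min\{c(K),c(K')\}.$$

A *level-$i$ cluster* is the vertex set of a maximal family of components that is connected under this relation. The level-$i$ clusters partition $V$.

LEMMA 4.1. *The level-$i$ clusters $C$ satisfy $\sum_C\mathrm{mst}(C)\le4c(W_i)$.*

PROOF. Take a rooted spanning tree of the closeness relation in each cluster. Join every non-root component $K$ to its parent by a shortest path, which has length at most $c(K)$. This gives a connected subgraph containing each cluster, and these subgraphs have total length at most $2c(W_i)$. □

A *level-0 link* is any pair of vertices $u,v$. For $i\ge1$, a *level-$i$ link* is a pair of vertices in one level-$i$ cluster. In both cases its length is $\ell(u,v)$. For a graph or walk $\Gamma$ made of links, let $|\Gamma|_t$ be the total length of its links of level less than $t$, counted with multiplicity.

LEMMA 4.2 (**Stacking Lemma**). *Given $U_1,\dots,U_L$ and a nonempty set $X\subseteq V$, a deterministic polynomial-time algorithm finds a connected graph of links $\Gamma(X)$ that contains $X$ and satisfies*

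$$|\Gamma(X)|_t\le48\,\mathrm{acc}(X,U_t)\qquad\text{for all }1\le t\le L.$$

PROOF. For $1\le i\le L+1$, find a component $K_i$ of $W_i$ and an edge set $Y_i$ that joins every vertex of $X$ to $K_i$, with

$$y_i:=c(Y_i)\le2\,\mathrm{acc}(X,W_i).$$

To do so, try each component, contract it, and run the MST heuristic. A solution for $i+1$ also serves for $i$, because $W_{i+1}\subseteq W_i$. So we may assume $y_1\le\dots\le y_{L+1}$.

For each vertex of $X$, choose a vertex of $K_i$ to which $Y_i$ joins it, and let $A_i$ be the set of chosen vertices. Note that $A_{L+1}$ is a single vertex. Put $A_0=X$, $Y_0=\emptyset$ and $y_0=0$.

We climb through the levels, starting at $i=0$. At level $i\le L$, let $k$ be the largest index in $\{i+1,\dots,L+1\}$ with $y_k\le2y_{i+1}$. The set $Y_i\cup Y_k$ has length at most $3y_{i+1}$. It joins every vertex of $A_i$ to a vertex of $A_k$, by way of $X$. If $i\ge1$, let $K'$ be the component of $W_i$ that contains $K_k$.

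*Case 1: $i=0$, or $K_i$ and $K'$ lie in one level-$i$ cluster.* Any two vertices of $A_i\cup A_k$ then form a level-$i$ link. For each component of $Y_i\cup Y_k$, add a minimum spanning tree of level-$i$ links on its vertices from $A_i\cup A_k$. These links have total length at most $6y_{i+1}$, and they join each vertex of $A_i$ to $A_k$. If $k=L+1$, stop. Otherwise continue at level $k$.

*Case 2: $i\ge1$, and $K_i$ and $K'$ lie in different clusters.* They are not close, so

$$\min\{c(K_i),c(K')\}<\ell(K_i,K')\le3y_{i+1}.$$

Both $K_i$ and $Y_i\cup Y_k\cup K'$ connect $A_i$, and one of them has length at most $6y_{i+1}$. Add a minimum spanning tree on $A_i$, of length at most $12y_{i+1}$, and stop. Its edges are level-$i$ links, because $A_i\subseteq V(K_i)$.

Every vertex of a set $A_i$ that we visit is joined to the next such set, and the last set is connected. So $\Gamma(X)$ is connected.

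A visited level $i$ contributes length at most $12y_{i+1}$. If $i<k\le L$ are consecutive visited levels, the choice of $k$ gives $y_{k+1}>2y_{i+1}$. Summing the geometric series over the visited levels $i<t$ gives $|\Gamma(X)|_t\le24y_t$. Finally, $y_t\le2\,\mathrm{acc}(X,W_t)\le2\,\mathrm{acc}(X,U_t)$. □

### 4.2 The Algorithm STACK

For each set $X$, fix a closed tour that traverses every link of $\Gamma(X)$ twice, and designate one visit to each vertex of $X$. These choices depend only on $X$ and the backbones. For $\emptyset\ne Z\subseteq X$ and $r\in X\setminus Z$, let $\pi(r,X,Z)$ be the part of the tour from the designated visit to $r$ until the next designated visit to a vertex of $Z$.

For pool $j$, define a random pair of sets $(X,Z)$ as follows. The set $X$ is distributed as $X_j$. Given $X$, the set $Z$ contains the hub, and contains each member $r\in X$ independently with probability $p_r/q_r\ge1/2$. Different members are independent, so conditional distributions of this pair are easy to sample.

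S1. Replace the customers by pools. Compute the levels, backbones and clusters.

S2. For each pool $j$, draw $(X,Z)$ and reserve capacity $w_j$ on every link of $\Gamma(X)$. Route the members in $Z$ to the hub within $\Gamma(X)$.

S3. For each member $r\notin Z$ of pool $j$, draw a new set $X^r$ from the distribution of $X$ conditioned on $Z$ and on $r\in X$. Reserve $w_jp_r$ along $\pi(r,X^r,Z)$. Route $r$ along this walk, and from its end to the hub as in Step (S2).

S4. Replace each level-0 link by a shortest path. For each $i\ge1$ and each level-$i$ cluster $C$, call the spanner procedure on $C$, with $\mu$ equal to the total reservations on the level-$i$ links of $C$. Replace these links by shortest paths in the subgraph $H_{i,C}$ returned.

Reservations are cumulative. They cover the load of each pool: an edge used in Step (S2) gets $w_j$, and any other edge gets $w_jp_r$ for each member $r$ that uses it. By Lemma 2.2(a), they also cover the capacities of the original customers.

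THEOREM 4.3. *Given a $\kappa$-spanner procedure, STACK runs in polynomial time apart from its calls to the procedure. There is a universal constant $C_0$ such that the following hold.*

*(a) For every tariff $f$, we have $\mathbf E[\mathrm{cost}_f]\le C_0\,\kappa\,\mathrm{OPT}_f$.*

*(b) Suppose all customers are groups, and let $0<\delta\le1/2$. If each backbone is suitably selected from $O(\log(L/\delta))$ runs of SAMPLETWICE, then with probability at least $1-\delta$ we have $\mathrm{cost}_f\le C_0\,\kappa\,\mathrm{OPT}_f$ for all tariffs $f$ simultaneously.*

Let $\Phi_t$ be the sum, over all links of level less than $t$, of length times reserved capacity. We bound this quantity first.

LEMMA 4.4. *Conditioned on the pools and backbones,*

$$\mathbf E[\Phi_t]\le144\sum_jw_j\,\mathbf E[\mathrm{acc}(X_j,U_t)].$$

PROOF. Fix a pool $j$. Step (S2) contributes $w_j\,\mathbf E[|\Gamma(X)|_t]$.

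For Step (S3), condition on $Z$ and let $r\notin Z$, so that $p_r<1$. Then

$$\mathbf{Pr}[r\in X\mid Z]=\frac{q_r-p_r}{1-p_r}\ge p_r.$$

It follows that

$$\mathbf E\Big[\sum_{r\notin Z}p_r\,|\pi(r,X^r,Z)|_t\Big]\le\mathbf E\Big[\sum_{r\in X\setminus Z}|\pi(r,X,Z)|_t\Big].$$

On the right side, condition on $X$ instead. This fixes the tour. A given step of the tour lies on $a$ or more of the walks only if the last $a$ designated visits before it are all to vertices outside $Z$. This has probability at most $2^{-a}$. So each step lies on at most one walk in expectation, and the right side is at most $2\,\mathbf E[|\Gamma(X)|_t]$.

The pool thus contributes at most $3w_j\,\mathbf E[|\Gamma(X_j)|_t]$. Now apply Lemma 4.2. □

PROOF OF THEOREM 4.3. There are at most $1+\log_2M_{\max}$ levels, and each sample has polynomial size. This gives the running time.

Condition on the pools and fix $M\in\mathcal M$. Let $t$ be the largest index with $M_t\le M$. By the choice of levels,

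$$\Lambda(M_t)\le\Lambda(M),\qquad\beta(M_i)\le2^{t-i}\beta(M_t)\le2^{t-i+1}\beta(M)\quad\text{for }i\ge t.\tag{4.1}$$

An edge $e$ of some $H_{i,C}$ with $i\ge t$ costs at most $Mc_e$. Every other edge carries only links of level less than $t$, and we charge it for its reserved capacity. By (1.1) and Lemma 4.1,

$$\mathrm{cost}_M\le4\kappa M\sum_{i\ge t}c(W_i)+\kappa\,\Phi_t\le4\kappa M\sum_{i\ge t}(i-t+1)\,c(U_i)+\kappa\,\Phi_t.\tag{4.2}$$

Theorem 3.1 gives $\mathbf E[c(U_i)]\le80\gamma\,\beta(M_i)$. By (4.1), the last sum in (4.2) has expectation at most $640\gamma\,\beta(M)$. By Lemma 4.4, Theorem 3.1 and (4.1),

$$\mathbf E[\Phi_t]\le144\cdot80\gamma\,\Lambda(M).$$

Hence $\mathbf E[\mathrm{cost}_M]=O(\kappa\,\Lambda(M))$. Averaging over the hubs, Lemma 2.2(b) gives $\mathbf E[\Lambda(M)]\le4\,\mathrm{OPT}_M$. Lemma 2.1 now proves (a).

For (b), all $p_r$ equal 1. The pools and the sets $X_j$ are deterministic, and Step (S3) does nothing. We can estimate

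$$M_i\,c(U)+\sum_jw_j\,\mathrm{acc}(X_j,U)$$

within a factor of two, as in the proof of Lemma 4.2. By Markov's inequality, one run makes this quantity at most $160\gamma\,\Lambda(M_i)$ with probability at least $1/2$. Let $U_i$ be the run with the least estimate. With probability at least $1-\delta$, the quantity is then at most $320\gamma\,\Lambda(M_i)$ at every level. In that event, the calculation above gives $\mathrm{cost}_M=O(\kappa\,\mathrm{OPT}_M)$ for all $M\in\mathcal M$, with no expectations. Lemma 2.1 again completes the proof. □

## 5. NETWORKS WITH LIGHT SPANNERS

### 5.1 Constant Approximation Ratios

A metric has *doubling dimension* at most $d$ if every ball is covered by $2^d$ balls of half its radius. Examples include finite subsets of Euclidean spaces of fixed dimension.

THEOREM 5.1. *Suppose $G$ excludes a fixed minor, or $(V,\ell)$ has bounded doubling dimension. Then an algorithm with expected polynomial running time finds a routing with $\mathbf E[\mathrm{cost}_f]=O(\mathrm{OPT}_f)$ for every tariff $f$. If all customers are groups, then with high probability $\mathrm{cost}_f=O(\mathrm{OPT}_f)$ for all tariffs at once. The constants depend only on the minor or the dimension.*

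PROOF. By Theorem 4.3, it suffices to give an $O(1)$-spanner procedure. The greedy spanner of stretch $3/2$ is computable in polynomial time. Its length is $O(1)$ times that of a minimum spanning tree, both in metrics of bounded doubling dimension [8, 18] and in graphs excluding a fixed minor [7].

A subspace of a metric has at most twice its doubling dimension. In the doubling case, we therefore take the greedy spanner of $(X,\ell)$ and replace its edges by shortest paths.

In the minor-free case we first remove the vertices outside $X$. Englert et al. [12] sample, in polynomial time, a minor $G'$ of $G$ with vertex set $X$ and the following property. If each edge $uv$ of $G'$ has length $\ell(u,v)$, then $\mathbf E[\ell_{G'}(u,v)]\le\theta\,\ell(u,v)$ for all $u,v\in X$. The constant $\theta$ depends only on the excluded minor.

It follows that a minimum spanning tree of $G'$ has expected length at most $\theta\,\mathrm{mst}(X)$. Likewise, $\sum\mu\,\ell_{G'}$ has expectation at most $\theta\sum\mu\,\ell$. With probability at least $1/3$, both quantities are at most three times these bounds, and we repeat until they are. The graph $G'$ excludes the same minor. Its greedy spanner, with edges replaced by shortest paths of $G$, satisfies (1.1) with constant $\kappa$. □

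In an arbitrary network, one can use the spanners of [9], with stretch $O(k)$ and length $O(n^{1/k})\cdot\mathrm{mst}(X)$. Theorem 4.3 then holds with $\kappa=O(\log n/\log\log n)$.

### 5.2 Lower Bounds

Let $\sigma(G)$ be the least $\sigma\ge1$ such that every instance in $G$ whose customers are groups has one routing with $\mathrm{cost}_f\le\sigma\,\mathrm{OPT}_f$ for all tariffs $f$.

THEOREM 5.2. *Every network satisfies $\kappa(G)\le\sigma(G)\le C_0\,\kappa(G)$. The first inequality uses only pairs and the two tariffs $\min\{x,1\}$ and $x$.*

PROOF. The second inequality follows from Theorem 4.3(b).

For the first, take a set $X$ and positive integer weights $\mu$. Create a pair of weight $\mu(u,v)$ for every two vertices of $X$. Let $H$ be the union of the paths of a routing that is within a factor $\sigma(G)$ of optimal for all tariffs. The tariff $\min\{x,1\}$ gives $c(H)\le\sigma(G)\,\mathrm{mst}(X)$. The linear tariff gives $\sum\mu\,\ell_H\le\sigma(G)\sum\mu\,\ell$. General weights follow by scaling and taking limits, since $G$ has finitely many subgraphs. □

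The next reduction resembles the one for prize-collecting Steiner forest in [6].

THEOREM 5.3. *There is an $\epsilon>0$ such that approximating SND within $1+\epsilon$ is NP-hard. This holds for unit-weight pairs, one fixed tariff, and planar graphs of treewidth two with unit lengths.*

PROOF. For some constant $\eta>0$, it is NP-hard to estimate the size $\chi$ of a maximum cut of a cubic graph on $\nu$ vertices to within $\eta\nu$ [2].

Replace each edge of the cubic graph by two oppositely directed paths of three arcs each. The resulting digraph has $7\nu$ nodes and $9\nu$ arcs, and each node meets at most six arcs. Give the original nodes type 0, and give the inner nodes of each path types 1 and 2 in order. Every arc increases the type by one modulo 3.

In a 0–1 labeling of the nodes, call an arc *good* if its tail has label 1 and its head has label 0. Given the labels of its ends, a path from $u$ to $v$ can have two good arcs if $u$ has label 1 and $v$ has label 0. Otherwise its maximum is one. So the largest number of good arcs is $3\nu+\chi$.

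The network has a triangle $h_0h_1h_2$. Each node of type $\tau$ becomes a terminal adjacent to $h_\tau$ and $h_{\tau+1}$, with indices modulo 3. This graph is planar and has treewidth two. Each arc becomes a pair, and the tariff is $f(x)=1+x/6$ for $x>0$.

Read label 0 as using the edge to $h_\tau$, and label 1 as using the edge to $h_{\tau+1}$. With these edges and the triangle, good arcs have routes of length two, and all other arcs have routes of length three. Hence

$$\mathrm{OPT}_f\le7\nu+3+\frac{27\nu-(3\nu+\chi)}6=11\nu-\frac\chi6+3.$$

Conversely, in any routing each terminal uses at least one of its edges. Suppose $k$ terminals use both. Label the other terminals by the edge they use, and these $k$ arbitrarily. A pair with a route of length two is either good or meets one of the $k$ terminals. So there are at most $3\nu+\chi+6k$ such pairs, and the cost is at least

$$7\nu+k+\frac{27\nu-(3\nu+\chi+6k)}6=11\nu-\frac\chi6.$$

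A $(1+\epsilon)$-approximation therefore estimates $\chi$ to within $66\epsilon\nu+O(1)$. □

## 6. CONCLUSIONS

Two rounds of sampling reduce uniform network design, with many hose-model customers and an arbitrary concave tariff, to the construction of light spanners. The reduction loses only a constant factor. It gives constant-factor approximations in minor-free and doubling networks, and it determines the best simultaneous ratio for pairs and groups in every network, up to a constant factor.

Some questions remain open. For general hose customers our bound holds in expectation for each tariff. Is there always one routing that meets it for all tariffs? Can the universal constant be made small? Is there an analogue of the One-Component Lemma for demands that need several disjoint paths?

## 7. REFERENCES

[1] A. Agrawal, P. Klein, and R. Ravi. When trees collide: An approximation algorithm for the generalized Steiner problem on networks. *SIAM J. Comput.*, 1995.

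[2] P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoret. Comput. Sci.*, 2000.

[3] M. Andrews. Hardness of buy-at-bulk network design. In *FOCS*, 2004.

[4] B. Awerbuch and Y. Azar. Buy-at-bulk network design. In *FOCS*, 1997.

[5] S. Barman, S. Chawla, and S. Umboh. Network design with coverage costs. arXiv:1304.3868.

[6] M. Bateni, C. Chekuri, A. Ene, M. Hajiaghayi, N. Korula, and D. Marx. Prize-collecting Steiner problems on planar graphs. In *SODA*, 2011.

[7] G. Borradaile, H. Le, and C. Wulff-Nilsen. Minor-free graphs have light spanners. In *FOCS*, 2017.

[8] G. Borradaile, H. Le, and C. Wulff-Nilsen. Greedy spanners are optimal in doubling metrics. In *SODA*, 2019.

[9] S. Chechik and C. Wulff-Nilsen. Near-optimal light spanners. *ACM Trans. Algorithms*, 2018.

[10] C. Chekuri, M. Hajiaghayi, G. Kortsarz, and M. Salavatipour. Approximation algorithms for nonuniform buy-at-bulk network design. *SIAM J. Comput.*, 2010.

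[11] F. Eisenbrand, F. Grandoni, T. Rothvoß, and G. Schäfer. Connected facility location via random facility sampling and core detouring. *J. Comput. System Sci.*, 2010.

[12] M. Englert, A. Gupta, R. Krauthgamer, H. Räcke, I. Talgam-Cohen, and K. Talwar. Vertex sparsifiers: New results from old techniques. *SIAM J. Comput.*, 2014.

[13] J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. System Sci.*, 2004.

[14] A. Filtser. On sparse covers of minor free graphs, low dimensional metric embeddings, and other applications. arXiv:2401.14060.

[15] I. Gholami and M. Hajiaghayi. Nonuniform buy-at-bulk network design: Tight approximation and LP integrality gap. arXiv:2611.06894.

[16] A. Goel and D. Estrin. Simultaneous optimization for concave costs: Single sink aggregation or single source buy-at-bulk. In *SODA*, 2003.

[17] A. Goel and I. Post. One tree suffices: A simultaneous O(1)-approximation for single-sink buy-at-bulk. arXiv:1004.2291.

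[18] L.-A. Gottlieb. A light metric spanner. In *FOCS*, 2015.

[19] F. Grandoni, T. Rothvoß, and L. Sanità. From uncertainty to nonlinearity: Solving virtual private network via single-sink buy-at-bulk. *Math. Oper. Res.*, 2011.

[20] S. Guha, A. Meyerson, and K. Munagala. A constant factor approximation for the single sink edge installation problems. In *STOC*, 2001.

[21] A. Gupta and A. Kumar. Greedy algorithms for Steiner forest. In *STOC*, 2015. arXiv:1412.7693.

[22] A. Gupta, A. Kumar, M. Pál, and T. Roughgarden. Approximation via cost sharing: Simpler and better approximation algorithms for network design. *J. ACM*, 2007.

[23] A. Gupta, A. Kumar, and T. Roughgarden. Simpler and better approximation algorithms for network design. In *STOC*, 2003.

[24] A. Gupta, I. Newman, Y. Rabinovich, and A. Sinclair. Cuts, trees and $\ell_1$-embeddings of graphs. *Combinatorica*, 2004.

[25] A. Gupta, M. Pál, R. Ravi, and A. Sinha. Boosted sampling: Approximation algorithms for stochastic optimization. In *STOC*, 2004.

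[26] A. Gupta, R. Ravi, K. Talwar, and S. W. Umboh. LAST but not least: Online spanners for buy-at-bulk. arXiv:1611.00052.

[27] A. Kumar, A. Gupta, and T. Roughgarden. A constant-factor approximation algorithm for the multicommodity rent-or-buy problem. In *FOCS*, 2002.

[28] Y. Mansour and D. Peleg. An approximation algorithm for minimum-cost network design. In *DIMACS Workshop on Robust Communication Networks*, 1998.

[29] S. Srinivasagopalan, C. Busch, and S. S. Iyengar. Oblivious buy-at-bulk in planar graphs. arXiv:1010.0401.
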